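# Exact Rates for Learning Halfspaces with the Square Loss in Overparameterized Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Du, Hu, Li and Wang bounded the classification error of a wide two-layer ReLU network, trained on the square loss, by the complexity measure $\mathbf y^\top(\mathbf H^\infty)^{-1}\mathbf y$. We study this measure and this network when the labels come from a halfspace with margin $\gamma$. Let $\theta=\frac4\pi\arctan\gamma$. In the worst case over the dimension and the inputs, we prove:

(i) The training loss at time $t$ is $t^{-\theta+o(1)}$.

(ii) The measure on $n$ samples is $n^{1-\theta+o(1)}$.

(iii) The classification error of the trained network is $n^{-\theta+o(1)}$. For $\gamma\le1/5$, no stopping rule improves this exponent.

For small $\gamma$, error $\epsilon$ therefore takes about $\epsilon^{-\pi/(4\gamma)}$ samples. With the logistic loss, $\tilde O(1/(\gamma^2\epsilon))$ samples suffice for the same architecture. The exponent $\theta$ is a harmonic measure in a slit disk.

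## 1 Introduction

Arora et al. (2019) showed that a sufficiently wide two-layer ReLU network, trained by gradient descent (GD) on the square loss, has classification error at most about $\sqrt{2\mathbf y^\top(\mathbf H^\infty)^{-1}\mathbf y/n}$. Here $\mathbf H^\infty$ is the Gram matrix of the network's tangent kernel. Their experiments evaluate this measure on $\pm1$ labels. Their theorems bound it for analytic targets, such as polynomials and cosines. Thus the simplest classification problem is left uncovered.

**Question 1.** *If the labels come from a halfspace with margin $\gamma$, how quickly are they fitted, and how large can the complexity measure be?*

A large measure does not by itself imply mistakes, because a predictor can be far from $\pm1$ and still have the right sign. Indeed, the square loss is often found to classify as well as the logistic loss (Hui and Belkin, 2021).

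**Question 2.** *Does the growth of the measure force classification errors, even with the best stopping time?*

**Our results.** Both answers are governed by
$$\theta=\theta(\gamma)=\tfrac4\pi\arctan\gamma .$$

- In Section 4, we bound the training loss by $\tilde O(t^{-\theta})$, independently of the sample size and the dimension.
- In Section 5, we bound the measure by $\tilde O(n^{1-\theta})$ and the error by $\tilde O(n^{-\theta})$, with no eigenvalue assumption. Our main result is a matching lower bound on the *classification* error. It holds along the whole trajectory of GD for one noiseless distribution in dimension $\log^2n$.
- In Section 6, we extend the bound on the measure to labels that have a margin in the feature space of the kernel.

## 2 Related Work

**The choice of loss.** Ji and Telgarsky (2020) proved that stochastic gradient descent on the logistic loss trains this architecture to error $\epsilon$ with $\tilde O(1/(\gamma^2\epsilon))$ samples. The maximum-margin classifier has the same rate; see Hanneke and Kontorovich (2026) for sharp bounds. Muthukumar et al. (2021) found models in which that classifier equals the minimum-norm interpolant. Cui et al. (2022) compared the rates of ridge and maximum-margin classification under spectral assumptions. Hu et al. (2022) obtained fast rates for the square loss on separated classes in fixed dimension. Liang and Recht (2021) bounded the mistakes of interpolation by the complexity measure, and estimated the measure in several generative models.

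**Halfspaces and kernels.** Shalev-Shwartz et al. (2011) learned halfspaces by approximating the sign with an analytic function of bounded kernel norm. Our upper bounds start from that idea. They add the optimal exponent and a method for passing to exact interpolation.

The closest lower bounds are those of Daniely et al. (2014), which concern *agnostic* learning with any convex loss. We borrow their device of averaging a predictor over the directions orthogonal to the target. Their hard distributions contain label noise. Ours are separable, so other convex losses succeed on them.

**Tools.** We also use random binning (Rahimi and Recht, 2007), the comparison between the Laplace and tangent kernels (Chen and Xu, 2021), and rational interpolation of Markov functions (Gonchar, 1978).

## 3 Preliminaries and Overview of Results

**Notation.** Let $n\ge3$ and $\ell=\log n$. Constants $c,C>0$ may change from line to line, and are absolute unless stated otherwise. Inputs are unit vectors in $\mathbb R^d$, and labels are $\pm1$. A sample $S$ or a distribution $\mathcal D$ has *margin* $\gamma\in(0,1)$ if some unit vector $\beta$ satisfies $y\beta^\top x\ge\gamma$ on all of it. We write $\operatorname{err}(f)=\Pr_{\mathcal D}[yf(x)\le0]$.

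### 3.1 Setting

We use the network of Arora et al. (2019) with a constant coordinate appended to the input:
$$f_{\mathbf W,\mathbf a}(x)=\frac1{\sqrt m}\sum_{r=1}^ma_r\max\{\mathbf w_r^\top\tilde x,0\},\qquad\tilde x=(x,1)/\sqrt2 .$$
Without this coordinate the odd part of the network is linear (Basri et al., 2019), which already prevents it from fitting a sign.

The signs $a_r$ are uniformly random and fixed, and $\mathbf w_r(0)\sim\mathcal N(0,\kappa^2\mathbf I)$. We run GD on $\frac12\sum_i(f_{\mathbf W,\mathbf a}(x_i)-y_i)^2$ with step size $\eta\le1/n$. The *time* of iteration $k$ is $t=\eta nk$.

### 3.2 The Gram Matrix from the ReLU Kernel

The Gram matrix is $\mathbf H^\infty_{ij}=K(x_i^\top x_j)$, where
$$K(s)=\frac{1+s}{4\pi}\Big(\pi-\arccos\frac{1+s}2\Big)=\sum_{p\ge0}c_ps^p .$$
Let $\lambda_0$ be its least eigenvalue. We have $c_0=\frac16$, $K(1)=\frac12$ and
$$c(1+p)^{-3/2}\le c_p\le C(1+p)^{-3/2}.\tag{1}$$
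Indeed, the series of $\arcsin$ shows that every $c_p$ is positive. Also, $K(s)=\frac{1+s}4-\sqrt{1-s}\,A(s)$ with $A$ analytic in $|s|<3$ and $A(1)>0$, so Darboux's method gives (1).

Put $\Psi(x)=(\sqrt{c_p}\,x^{\otimes p})_{p\ge0}$ and $f_u(x)=\langle u,\Psi(x)\rangle$. The infinite-width iterates $f_k=f_{u_k}$ are given by
$$u_0=0,\qquad u_{k+1}=u_k+\eta\sum_i(y_i-f_k(x_i))\Psi(x_i).$$
The following standard fact is proved in Appendix A.

**Proposition 3.1.** *Fix $\mathcal D$, a sample with $\lambda_0>0$, and $\eta\le c\lambda_0/n^2$. As $\kappa\to0$ and $\kappa^2m\to\infty$, we have $\sup_k|f_{\mathbf W(k),\mathbf a}(x)-f_k(x)|\to0$ in probability over the initialization and $x\sim\mathcal D$.*

We state our theorems for $f_k$. The proofs of the upper bounds on the error count all points with $yf_k\le\frac12$. The proofs of the lower bounds count only points with $yf_k\le-\min\{t,1\}/500$. By Proposition 3.1, both transfer to finite networks with arbitrarily small loss.

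### 3.3 Overview of Our Results

**Theorem 3.2** (Informal version of Theorems 5.1 and 5.3 and Corollary 5.2). *Among distributions with margin $\gamma$, the largest complexity measure is $n^{1-\theta+o(1)}$, and the largest error of the trained network is $n^{-\theta+o(1)}$.*

The number $\theta$ is the probability that planar Brownian motion from $0$ reaches the unit circle before the slits $[-1,-\gamma]\cup[\gamma,1]$. It appears because the data control a predictor on the slits, while its norm controls it on the circle.

### 3.4 Additional Notation

Let $L(u)$ and $\hat L(u)$ be the means of $(f_u(x)-y)^2$ over $\mathcal D$ and over $S$. Define
$$J_T(u)=TL(u)+\|u\|^2,\qquad\hat J_T(u)=T\hat L(u)+\|u\|^2 .$$
For $\mathbf e\in\mathbb R^n$, let
$$\|\mathbf e\|_S=\min\{\|u\|:f_u(x_i)=e_i\ \forall i\}=\sup\{\mathbf b^\top\mathbf e:\mathbf b^\top\mathbf H^\infty\mathbf b\le1\}.$$
The complexity measure is $\mathcal M(S)=\|\mathbf y\|_S^2$. It equals $\mathbf y^\top(\mathbf H^\infty)^{-1}\mathbf y$ when $\lambda_0>0$. The vector $u_*=(\sqrt6,0,0,\dots)$ represents the constant function $1$.

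## 4 Analysis of Convergence Rate

**Theorem 4.1.** *For every sample with margin $\gamma$ and every iterate with $t\ge e^{8/\gamma}$,*
$$\hat J_t(u_k)\le Ct^{1-\theta}\log^2t,\qquad\text{and hence}\qquad\hat L(u_k)\le Ct^{-\theta}\log^2t .$$
*The bound on $\hat L$ fails for every exponent larger than $\theta$.*

For random labels, the expected training loss is $\frac1n\operatorname{tr}(\mathbf I-\eta\mathbf H^\infty)^{2k}\ge1-t/n$. So random labels need time at least linear in $n$, whereas separable labels need a time that does not depend on $n$.

### 4.1 Proof Sketch of Theorem 4.1

GD minimizes $\hat J_t$ up to a factor of $3$. We compare it with $\phi(\beta^\top x)$, where $\phi$ comes from the next lemma. The proofs are in Appendix B.

**Lemma 4.2.** *Let $T\ge e^{7/\gamma}$. There are $\delta\le CT^{-\theta/2}\log T$ and an odd series $\phi(z)=\sum_p\phi_pz^p$ such that:*

- *$\sum_pp^2\phi_p^2\le\delta^2T$;*
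- *the function $\psi$ that equals $\operatorname{sign}(z)-\phi(z)$ for $\gamma\le|z|\le1$, and $0$ for $|z|<\gamma$, is $\delta$-Lipschitz. In particular, $|\psi|\le\delta$.*

## 5 Analysis of Generalization

**Theorem 5.1.** *Every sample of size $n\ge e^{8/\gamma}$ with margin $\gamma$ satisfies $\mathcal M(S)\le Cn^{1-\theta}\log^4n$.*

**Corollary 5.2.** *Let $\mathcal D$ have margin $\gamma$. With probability at least $1-1/n$, for all $k\ge1$,*
$$\operatorname{err}(f_k)\le C\min\{t,n\}^{-\theta}\log^5n .$$

Our main theorem shows that these exponents are exact.

**Theorem 5.3.** *Fix $\gamma\in(0,1)$ and $\varepsilon>0$. For all large $n$ and all $d\ge\log^2n$, there is a distribution with margin $\gamma$ such that, with probability at least $1-3/n$,*
$$\mathcal M(S)\ge n^{1-\theta-\varepsilon}\qquad\text{and}\qquad\operatorname{err}(f_k)\ge n^{-\theta-\varepsilon}.$$
*If $\gamma\le1/5$, the error bound holds simultaneously for all $\eta\le1/n$ and all $k\ge1$. For larger $\gamma$, it holds simultaneously for all those with $t\ge e^{\sqrt{\log n}}$.*

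At the cost of a constant factor in the exponent, we also obtain a bound that is uniform in $\gamma$.

**Theorem 5.4.** *Let $\gamma\le1/10$, $n\ge C$ and $d\ge\log^2n$. There is a distribution with margin $\gamma$ such that, with probability at least $1-3/n$, every iterate with $k\ge1$ has $\operatorname{err}(f_k)\ge n^{-6\gamma}\log^{-11}n$.*

**Answers to Questions 1 and 2.** The measure grows like $n^{1-\theta}$ in the worst case, and the worst-case error is of the order of $\mathcal M(S)/n$, up to a factor $n^{o(1)}$. Reaching error $\epsilon$ takes $\epsilon^{-1/\theta+o(1)}$ samples. By Theorem 5.4, even $e^{1/\gamma}$ samples can leave error $\Omega(\gamma^{11})$ in dimension $\lceil\gamma^{-2}\rceil$.

**Remark 5.1.** The same proofs apply when $u_k$ is replaced by the minimizer of $\hat J_t$. Tuning a ridge penalty therefore does not improve the exponent either.

### 5.1 Proof Sketch of Theorem 5.1

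Lemma 4.2 fits the labels up to a small residual. Correcting the residual naively costs a factor $1/\lambda_0$, which is unbounded. The next lemma removes this factor by using the regularity of the residual.

**Lemma 5.5.** *Suppose $|e_i|\le1$ and $|e_i-e_j|\le\|x_i-x_j\|^\alpha$ for all $i,j$. If $\alpha=1$, then $\|\mathbf e\|_S\le C\sqrt n\log n$. If $\alpha=\frac12$, then $\|\mathbf e\|_S\le C\sqrt n\log^{3/2}(n/\lambda_0)$.*

### 5.2 Proof Sketch of Theorem 5.3

With $T=\min\{t,n\}$, GD minimizes $J_T$ up to logarithmic factors. We build a distribution on which every such near-minimizer makes mistakes.

The average of a predictor over the irrelevant directions is essentially an analytic function of $z=\beta^\top x$. An efficient fit to the sign is large near $z=\pm1$ if there are few data there. In that region we place sparse *anchors*, which force the fit to oscillate. Between the anchors we place rare *probes*. A residue identity shows that having the right sign at all probes costs much more than GD spends.

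This mechanism needs time to develop. Until it does, a separate population of negative examples causes the errors. The full proofs are in Appendix C.

## 6 Provable Learning under a Kernel Margin

The vectors $\sqrt2\Psi(x_i)$ have unit norm. The *kernel margin* of $S$ is $\max_{\|u\|=1}\min_i\sqrt2\,y_if_u(x_i)$. Up to normalization, this is the margin of the tangent kernel discussed by Ji and Telgarsky (2020).

**Theorem 6.1.** *If $S$ has kernel margin $\gamma$, $\lambda_0>0$ and $n\ge e^{8/\gamma}$, then*
$$2/\gamma^2\le\mathcal M(S)\le Cn^{1-\theta(\gamma)}\log^5(n/\lambda_0).$$

The proof is in Appendix D. Thus the bound of Arora et al. tends to zero on every classification problem with a fixed kernel margin and $\lambda_0\ge1/\mathrm{poly}(n)$. A linear margin $\gamma$ gives a kernel margin of at least $\sqrt{2c_1}\gamma$. Hence the samples of Theorem 5.3, which satisfy (2) below, show that the saving $\theta(\gamma)$ in the exponent is optimal up to a constant factor.

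## 7 Conclusion

In the kernel regime, the square loss learns halfspaces with worst-case exponent exactly $\frac4\pi\arctan\gamma$, while the logistic loss attains exponent $1$. Our hard distributions depend on $n$, and we make no claim about typical data or about training outside the kernel regime. It remains open to determine the $n^{o(1)}$ factor, and to cover the earliest iterates when $\gamma>1/5$.

# Appendix

## A Background on Kernel Gradient Descent

**Proof of Proposition 3.1.** Theorem 3.1 and Lemma C.1 of Arora et al. (2019) give the following outside an event of arbitrarily small probability. The training residuals decay geometrically, and every neuron stays within $R=O(m^{-1/2})$ of its initial value. The constants do not depend on $m$ or $\kappa$.

Fix $x$. The expected fraction of neurons with an initial preactivation in $[-R,R]$ at one of $x,x_1,\dots,x_n$ is $O(R/\kappa)\to0$. All other neurons keep their activation patterns at these points. By the law of large numbers, step $k$ changes the output at $x$ by
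$$\eta\sum_i\big(K(x^\top x_i)+o(1)\big)\big(y_i-f_{\mathbf W(k),\mathbf a}(x_i)\big),$$
uniformly in $k$. The initial outputs are $O(\kappa)$ in probability. Induction gives convergence for each $k$, and the geometric decay makes it uniform in $k$. Finally, integrate over $x$. ∎

**Lemma A.1.** *We have $\hat J_t(u_k)\le3\min\hat J_t$. If $t>n$, then also $\hat J_n(u_k)\le3(1+1/\lambda_0)\min\hat J_n$.*

**Proof.** Let $\tau=t/n$ and diagonalize $\mathbf H^\infty$. A unit component of $\mathbf y$ with eigenvalue $\lambda$ contributes $\tau/(1+\tau\lambda)$ to $\min\hat J_t$. Its contribution to $\hat J_t(u_k)$ is
$$\tau(1-\eta\lambda)^{2k}+\frac{(1-(1-\eta\lambda)^k)^2}\lambda\le\tau e^{-2\tau\lambda}+\min\{\tau,1/\lambda\}\le\frac{3\tau}{1+\tau\lambda}.$$
For the second claim, use $\hat J_n\le\hat J_t$ and $\frac\tau{1+\tau\lambda}\le\frac{1+1/\lambda_0}{1+\lambda}$. ∎

**Lemma A.2.** *With probability at least $1-1/n$, for all $u$,*
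$$|L(u)-\hat L(u)|\le\tfrac12L(u)+\tfrac{C\ell}n(1+\|u\|^2).$$
*On this event, $1+J_T$ and $1+\hat J_T$ agree within a factor $C\ell$ for all $T\le n$.*

**Proof.** We use the operator Bernstein inequality (see Rudi et al., 2015) in the following form. Let $Q$ and $\hat Q$ be the population and empirical second moments of $n$ i.i.d. Hilbert space vectors of norm at most $2$, with $\|Q\|\ge1$. Then $\pm(Q-\hat Q)\preceq\frac12Q+\frac{C\ell}nI$ with probability at least $1-1/n$. Apply this to the vectors $(\Psi(x),y)$ and evaluate at $(u,-1)$. ∎

## B Proofs for Section 4

**Proof of Lemma 4.2.** We use a version of the Kaiser window for the disk. Let $\lambda=(\log T)/\pi\ge2/\gamma$ and
$$W(z)=\frac{1-\gamma^2}{1+\gamma^2}\cdot\frac{1+z^2}{1-z^2},\qquad F(z)=\cosh\big(\lambda\arccos W(z)\big).$$
The map $W$ sends the unit disk into the right half-plane, where $0\le\operatorname{Re}\arccos<\pi/2$. The two boundary values of $\arccos$ on $[1,\infty)$ are imaginary and opposite. Since $\cosh$ is even, $F$ is analytic in the disk, with $|F|\le e^{\lambda\pi/2}=\sqrt T$. For real $z$, we have $|F|\le1$ when $|z|\ge\gamma$, and $F\ge1$ when $|z|\le\gamma$.

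Next, $\arccos W(0)=2\arctan\gamma$. For $0\le z\le1/\lambda$, we have $W(z)-W(0)\le\frac83z^2$. As $|\arccos a-\arccos b|\le\pi\sqrt{|a-b|}$, it follows that $\arccos W(z)\ge2\arctan\gamma-6z$. Therefore
$$\frac1\delta:=\int_0^\gamma F\ge\frac{e^{-6}}{2\lambda}e^{2\lambda\arctan\gamma}=\frac{e^{-6}}{2\lambda}T^{\theta/2}.$$
Set $\phi(z)=\delta\int_0^zF$. Then $\phi(\pm\gamma)=\pm1$, and $|\phi'|\le\delta$ on both slits. Parseval's identity gives $\sum p^2\phi_p^2\le\delta^2T$. ∎

The bounded harmonic function $\frac2\pi\operatorname{Re}\arccos W$ on the slit disk equals $0$ on the slits and $1$ on the circle. Its value at $0$ is $\theta$. This proves the interpretation of $\theta$ given in Section 3.3.

**Proof of Theorem 4.1.** The vector $u=(\phi_p\beta^{\otimes p}/\sqrt{c_p})_p$ represents $\phi(\beta^\top x)$. It has $\hat L(u)\le\delta^2$, and $\|u\|^2\le C\delta^2T$ by (1). Take $T=t$ and apply Lemma A.1.

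For optimality, use the distribution of Theorem 5.3 with small $\varepsilon$, $\eta=1/n$ and $t=\lfloor n^{1-2\varepsilon/(1-\theta)}\rfloor$. Then $L(u_k)\ge n^{-\theta-\varepsilon}$, while $\|u_k\|^2\le Cn^{1-\theta-2\varepsilon}\ell^2$. Lemma A.2 gives $\hat L(u_k)\ge n^{-\theta-\varepsilon}/4$. Now let $\varepsilon\to0$. ∎

## C Proofs for Section 5

### C.1 The Upper Bounds

**Proof of Lemma 5.5.** For $a\ge0$, the function $e^{-a\sqrt{1-s}}=e^{-a}e^{a(1-\sqrt{1-s})}$ has nonnegative Taylor coefficients. Hence so does
$$\frac d{ds}\Big[a(1-\sqrt{1-s})-e^{-a\sqrt{1-s}}\Big]=\frac a2\int_0^ae^{-a'\sqrt{1-s}}\,da'.$$
For $p\ge1$, the $p$-th coefficient of $e^{-a\sqrt{1-s}}$ is thus at most $Cap^{-3/2}$. By (1),
$$\big(e^{-a\|x_i-x_{i'}\|}\big)_{i,i'}\preceq Ca\,\mathbf H^\infty\qquad(a\ge1).$$

Take nested isotropic Poisson processes of affine hyperplanes, indexed by $j\ge0$, such that the $j$-th leaves $x,x'$ unseparated with probability $e^{-2^j\|x-x'\|}$. The $j$-th process splits the sample into at most $n$ cells. Let $D_j$ be their largest diameter, so that $\Pr[D_j>s]\le n^2e^{-2^js}$.

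Define $\mathbf e^{(j)}$ by assigning to each cell the value of $\mathbf e$ at its first point. Put $\mathbf e^{(-1)}=0$ and $D_{-1}=1$. Then $\mathbf e^{(j)}\to\mathbf e$ almost surely. The increment $\mathbf e^{(j)}-\mathbf e^{(j-1)}$ is constant on cells and bounded by $D_{j-1}^\alpha$. By Cauchy–Schwarz and the matrix inequality above,
$$\mathbb E\big|\mathbf b^\top(\mathbf e^{(j)}-\mathbf e^{(j-1)})\big|\le\sqrt{n\,\mathbb ED_{j-1}^{2\alpha}}\,\Big(\mathbb E\sum_{\text{cells}}\big(\sum_{i\in\text{cell}}b_i\big)^2\Big)^{1/2}\le C\sqrt{n2^j\,\mathbb ED_{j-1}^{2\alpha}}\,\sqrt{\mathbf b^\top\mathbf H^\infty\mathbf b}.$$

For $\alpha=1$, we have $\mathbb ED_j^2\le C4^{-j}\ell^2$, and summing over $j$ proves the claim.

For $\alpha=\frac12$, every term is at most $C\sqrt{n\ell}$ when $\mathbf b^\top\mathbf H^\infty\mathbf b\le1$. Moreover, (1) gives $\lambda_0\le K(1)-K(x_i^\top x_{i'})\le C\|x_i-x_{i'}\|$ for $i\ne i'$, so $\mathbb ED_j\le2n^2e^{-c2^j\lambda_0}$. The terms after the first $C\log(n/\lambda_0)$ therefore sum to $O(\sqrt n)$. ∎

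**Proof of Theorem 5.1.** Apply Lemma 4.2 with $T=n$ and write $y_i=\phi(\beta^\top x_i)+\psi(\beta^\top x_i)$. In the norm $\|\cdot\|_S$, the first part is at most $C\delta\sqrt n$. The second is at most $C\delta\sqrt n\,\ell$ by Lemma 5.5. ∎

**Proof of Corollary 5.2.** Let $T=\min\{t,n\}$. If $T<e^{8/\gamma}$, then $T^{-\theta}\ge e^{-32/\pi}$ and the claim is trivial. Otherwise $\hat J_T(u_k)\le CT^{1-\theta}\ell^4$. For $t\le n$, this is Theorem 4.1. For $t>n$, it follows from $\hat J_n(u_k)\le3\min\hat J_t\le3\mathcal M(S)$. Now apply Lemma A.2 and $\Pr[yf_k\le\frac12]\le4L(u_k)$. ∎

### C.2 Lemmas for the Lower Bounds

From now on $n$ is large and $d\ge\ell^2$. The *level* $(z,z')$ is the law of
$$x=ze_1+z'e_2+\sqrt{1-z^2-z'^2}\;\xi,$$
where $\xi$ is uniform on the unit sphere of $\{e_1,e_2\}^\perp$. Let $\bar f(z,z')$ be the mean of $f$ on this level. Our distributions are mixtures of levels with $z'\in\{0,1/\ell\}$ and $|z|$ bounded away from $1$. Their target is $\beta=e_1$.

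For such a mixture, with probability at least $1-1/n$, all pairs of samples have $|\xi_i^\top\xi_j|\le\frac12$. Then $|x_i^\top x_j|\le1-c$, where constants may depend on the bound on $|z|$. Gershgorin's theorem gives $((x_i^\top x_j)^p)_{ij}\succeq\mathbf I/2$ for $p\ge C\ell$. By (1) and Lemmas A.1 and A.2, with probability at least $1-2/n$,
$$\lambda_0\ge c\ell^{-1/2}\quad\text{and}\quad J_T(u_k)\le\ell^3\big(1+J_T(u)\big)\ \text{ for all }u,\eta,k,\qquad T=\min\{t,n\}.\tag2$$
Taking $u=0$ shows that $\|u_k\|\le n$.

**Lemma C.1** (Level means are almost analytic). *Let $\rho^2=1-5\ell^{-1/2}$ and $z'\in\{0,1/\ell\}$. For every $u$ there is a function $g$, analytic in $|z|<\rho$ and continuous on the closed disk, such that $|g|\le\|u\|$ and $|g(z)-\bar f_u(z,z')|\le\|u\|/n$ for real $z$.*

**Proof.** Let $a=ze_1+z'e_2$. Then
$$\mathbb Ex^{\otimes p}=\sum_{A\subseteq[p],\ |A|\text{ even}}(1-z^2-z'^2)^{|A|/2}\;a^{\otimes A^c}\otimes\mathbb E\xi^{\otimes A}.$$
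The terms are polynomials in $z$. They are mutually orthogonal, also for complex $z$. For even $j$,
$$m_j:=\|\mathbb E\xi^{\otimes j}\|^2=\mathbb E(\xi^\top\xi')^j\le(j/(d-2))^{j/2},$$
where $\xi'$ is an independent copy of $\xi$. These moments decrease with $j$.

Let $j_0=2\lceil\ell\rceil$. Define $g$ by keeping only the terms with $|A|\le j_0$ in $\langle u,\mathbb E\Psi(x)\rangle$. For real $z$, the discarded part of $\mathbb E\Psi(x)$ has squared norm at most $K(1)m_{j_0}\le n^{-2}$. For $j\le j_0$, we have $m_j\le(2\ell^{-1/2})^j$. So for complex $|z|\le\rho$, the retained part has squared norm at most
$$\sum_pc_p\big(|z|^2+z'^2+4\ell^{-1/2}\big)^p\le K(1).\qquad∎$$

**Lemma C.2** (A wrong mean gives mistakes). *Suppose $\|u\|\le n$ and $f_u$ has mean at most $-\frac12$ on a level. Then $f_u\le-\frac14$ on an $n^{-o(1)}$ fraction of that level.*

**Proof.** On a level, the kernel is rotation invariant in $\xi$ and has trace $\frac12$. Its eigenvalue on the spherical harmonics of degree $j$ is therefore at most the reciprocal of their dimension. For $j\ge D=\lceil5\ell/\log\ell\rceil$, that dimension is at least $((d-4)/D)^D\ge n^5$. Hence $f_u=P+R$, where $P$ is a polynomial of degree at most $D$ with the same mean as $f_u$, and $\mathbb ER^2\le n^{-3}$.

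Let $Y=P-\mathbb EP$. Hypercontractivity on the sphere (Beckner, 1992) gives $\|Y\|_4\le3^{D/2}\|Y\|_2$. By Hölder's inequality, $\|Y\|_1\ge3^{-D}\|Y\|_2$. Since $\frac12\|Y\|_1\le\|Y\|_2\Pr[Y\le0]^{1/2}$, we obtain $\Pr[Y\le0]\ge9^{-D}/4=n^{-o(1)}$. Finally, $\Pr[|R|>\frac14]\le16n^{-3}$. ∎

**Lemma C.3** (The first iterates). *Let $\gamma\le1/5$ and $\tau=\min\{t,1\}$. Suppose the fraction $\hat q$ of positive training labels satisfies $\hat q\max\{t,1\}\le1/500$. Then $f_k\le-\tau/500$ on a constant fraction of the level $(\gamma,0)$.*

**Proof.** Let $\Sigma=\frac1n\sum_i\Psi(x_i)\otimes\Psi(x_i)$ and $A=I-(I-\eta n\Sigma)^k$. Since $\|\Sigma\|\le\frac12$, we have $\frac23\tau\Sigma\preceq A\preceq\tau I$. The iterates are linear in the labels, so
$$u_k=-Au_*+v,\qquad\|v\|\le2t\hat q\le\tau/250 .$$
Put $a=\langle u_*,Au_*\rangle$. As $\langle u_*,\Sigma u_*\rangle=1$, we have $a\ge\frac23\tau$ and $\|Au_*\|^2\le\tau a\le\frac32a^2$.

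On the level $(\gamma,0)$, write $\mathbb E\Psi(x)=\frac16u_*+\Delta$. For independent $x,x'$ on this level,
$$\|\Delta\|^2\le\tfrac13\mathbb E|x^\top x'|\le\tfrac13\big(\gamma^2+(d-2)^{-1/2}\big)\le\tfrac1{64}.$$
Consequently,
$$\bar f_k(\gamma,0)\le-a\Big(\tfrac16-\tfrac18\sqrt{\tfrac32}\Big)+\tfrac\tau{250}\le-\tfrac\tau{250}.$$
Since $|f_k|\le C\tau$ everywhere, the claim follows. ∎

We also use the following consequence of the subharmonicity of $\log|g|$ and Jensen's inequality. Let $g$ be analytic near a closed disk, and remove slits from the disk. Split the resulting boundary into parts of harmonic measure $\omega_i$ seen from $z_0$. If $\mathbb E_i$ is the mean under normalized harmonic measure on part $i$, then
$$|g(z_0)|^2\le\prod_i\big(\mathbb E_i|g|^2\big)^{\omega_i}.\tag3$$

### C.3 Proof of Theorem 5.3

Fix a small $\zeta\le\varepsilon/8$. Constants in this subsection may depend on $\gamma$ and $\zeta$. We write $X\lesssim Y$ for $X\le\ell^CY$, and $X\approx Y$ if both $X\lesssim Y$ and $Y\lesssim X$.

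**Step 1: Potentials.** We work in the variable $w=z^2$. Let $E=[\gamma^2,r]$ with $r<1$. Let $\omega$ be the continuous function on the closed unit disk that is $1$ on $E$, $0$ on the circle, and harmonic elsewhere. As $r\to1$, the value $\omega_0=\omega(0)$ increases to $1-\theta$. Fix $r$ with $\omega_0\ge1-\theta-\zeta$. Then fix a closed interval $I\subset(r,1)$ on which
$$\omega_0-3\zeta\le\omega\le\omega_0-2\zeta .$$
Let $\nu$ be the uniform probability measure on $I$. Let $h$ be its Green potential in the disk minus $E$. Thus $h$ is bounded, vanishes on $E$, and has $h(0)>0$.

Write $U^\sigma(w)=\int\log\big|\frac{1-vw}{v-w}\big|\,d\sigma(v)$. We use two classical facts (Saff and Totik, 1997, Chapter II):

- $\omega=U^\mu$, where $\mu$ is a multiple of the Green equilibrium measure of $E$. Its density is comparable to the arcsine density of $E$.
- $h=U^\nu-U^{\hat\nu}$, where $\hat\nu$ is the hitting measure on $E$ of Brownian motion started from $\nu$ and killed on the circle.

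Dropping the killing and applying Harnack's inequality shows that $\hat\nu\le C\mu$.

**Step 2: Nodes.** Let $\Lambda=\lceil\ell^{2/3}\rceil$, and take $2\Lambda$ equally spaced points spanning $I$. In increasing order, call the odd-numbered ones *probes* and the even-numbered ones *anchors*.

Let $R=(1+\gamma)/2$. Let $\omega_-\in(0,1)$ be the harmonic measure, seen from $\gamma$, of the slit $[-R,-\gamma]$ in the disk $|z|<R$.

For each integer $\lambda\in[\zeta\omega_-\ell/3,\ \ell/2]$, the measures $\lambda\mu-\Lambda\hat\nu$ and $\lambda\mu-2\Lambda\hat\nu$ are positive. Let $P_\lambda$ and $Q_\lambda$ be the sets of points of $E$ at which their respective distribution functions take positive integer values. Delete a point of $Q_\lambda$ if necessary, so that $|Q_\lambda|$ is even.

Define two products of the form $\prod_v\frac{v-w}{1-vw}$, each with $O(\ell)$ factors:

- $b$ has its zeros at $P_\lambda$ and the anchors.
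- $B$ has its zeros at $Q_\lambda$, the anchors and the probes.

We claim that, uniformly for $w\in[0,1]$,
$$\begin{aligned}|b(w)|&\approx\operatorname{dist}(w,b^{-1}(0))\,e^{-\lambda\omega(w)-\Lambda h(w)},\\|B(w)|&\approx\operatorname{dist}(w,B^{-1}(0))\,e^{-\lambda\omega(w)-2\Lambda h(w)}.\end{aligned}\tag4$$

Consider $b$ and the measure $\sigma=\lambda\mu-\Lambda\hat\nu+\Lambda\nu$, whose potential is $\lambda\omega+\Lambda h$. The counting function of the zeros is within $O(1)$ of the distribution function of $\sigma$. By the density bound, the zeros are $c\ell^{-2}$-separated.

In the kernel of $U^\sigma$, replace $|v-w|$ by $\max\{|v-w|,c\ell^{-2}/2\}$. The new kernel has supremum and total variation $O(\log\ell)$. Its sum over the zeros and its integral against $\sigma$ therefore differ by $O(\log\ell)$. The replacement changes the integral by $O(1)$, and affects the sum only through the nearest zero. This proves (4) for $b$. The proof for $B$ is identical.

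Put $N=1/b(0)$. By (4),
$$N\approx e^{\lambda\omega_0+\Lambda h(0)},\qquad1/B(0)\approx Ne^{\Lambda h(0)}.\tag5$$

**Step 3: The distribution.** Let $\mathcal A$ be the union of the anchors and all the sets $Q_\lambda$, so that $|\mathcal A|=O(\ell^2)$. Put $q_1=n^{-\zeta}$ and $q_2=n^{-(1-\omega_0)-5\zeta}$. The distribution has four parts.

| Part | Mass | Label $y$ | Level |
|---|---|---|---|
| (a) | $q_1$ | uniform | $(y\sqrt v,1/\ell)$, with $v$ uniform in $\mathcal A$ |
| (b) | $q_2$ | uniform | $(y\sqrt v,1/\ell)$, with $v$ a uniform probe |
| (c) | $q_2$ | $+1$ | $(\gamma,0)$ |
| (d) | the rest | $-1$ | $(z,0)$, with $z$ drawn from the normalized harmonic measure on $[-R,-\gamma]$ of Step 2 |

It has margin $\gamma$. With probability at least $1-3/n$, both (2) and $\hat q\le2q_1$ hold. On this event we show that the error is at least $q_2n^{-o(1)}\ge n^{-\theta-7\zeta}$.

**Step 4: Early times.** If $t\le e^{\sqrt\ell}$ and $\gamma\le1/5$, then Lemma C.3 applies to part (c).

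Now let $e^{\sqrt\ell}\le t\le n^{\zeta(1+\omega_-)}$, so that $T=t$. Taking $u=-u_*$ in (2) gives $J_T(u_k)\le J:=C\ell^3(1+Tq_1)$. Apply Lemma C.1 to $f_k+1$ with $z'=0$. The resulting $g$ satisfies $|g|^2\le CJ$. By part (d), its mean square on the slit is at most $CJ/T$. Then (3) gives
$$|g(\gamma)|^2\le CJT^{-\omega_-}\le C\ell^3\big(e^{-\omega_-\sqrt\ell}+n^{-\zeta\omega_-^2}\big)=o(1).$$
Hence $\bar f_k(\gamma,0)\le-\frac12$, and Lemma C.2 applies to part (c).

**Step 5: A competitor for later times.** Let $T\ge n^{\zeta(1+\omega_-)}$ and $\lambda=\lfloor\frac12\log(Tq_1)\rfloor$, which lies in the range of Step 2. Define
$$G_*(w)=\frac1\pi\int_0^\infty\frac{1-b(w)/b(-s)}{w+s}\,\frac{ds}{\sqrt s},\qquad\phi(z)=zG_*(z^2).$$
For $v>0$ we have $\frac1\pi\int_0^\infty\frac{ds}{(v+s)\sqrt s}=v^{-1/2}$. Since $b(-s)\ge b(0)$, it follows that
$$|1-\phi(\sqrt v)|\le N|b(v)|.\tag6$$

Next we bound the coefficients of $\phi$. On $|w|\le1+3/\ell$ we have $|b|\le C$, and the integrand is analytic in $w$. For each $s$, one of the circles of radius $1+1/\ell$ and $1+3/\ell$ is at distance at least $c(1+s)/\ell$ from $-s$. The maximum principle then gives $|G_*|\le C\ell N$ on $|w|\le1+1/\ell$. By Cauchy's estimates, $\sum_p(1+p)^{3/2}\phi_p^2\lesssim N^2$.

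By (1), the function
$$f_u(x)=-1+\ell\,(e_2^\top x)\big(1+\phi(e_1^\top x)\big)$$
has a representative with $\|u\|\lesssim N$. It equals $\phi(z)$ on parts (a) and (b), and $-1$ on parts (c) and (d). We bound $TL(u)$ using (4) and (6).

- On part (a), the residual is $\lesssim Ne^{-\lambda}$ on $E$ and zero at the anchors. The contribution is $\lesssim N^2$.
- On parts (b) and (c), the squared residual is at most $n^{3\zeta+o(1)}$. The contribution is at most $Tn^{-(1-\omega_0)-2\zeta+o(1)}$. This is below $N^2$, since (5) and $T\le n$ give $N^2\ge Tn^{-(1-\omega_0)-\zeta-o(1)}$.
- Part (d) contributes nothing.

Therefore (2) yields
$$J_T(u_k)\lesssim N^2.\tag7$$

**Step 6: Some probe has the wrong sign.** Define
$$m(v)=\tfrac12\big(\bar f_k(\sqrt v,1/\ell)-\bar f_k(-\sqrt v,1/\ell)\big).$$
Take $g$ from Lemma C.1 for $f_k$ and $z'=1/\ell$, and write its odd part as $zG(z^2)$. By (7), $|G|\lesssim N$ on $|w|\le\rho^2$, and $|\sqrt v\,G(v)-m(v)|\lesssim N/n$.

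Partial fractions give
$$\frac1{B(-s)}-B(0)=-\sum_{B(v)=0}\frac1{B'(v)(v+s)}.$$
Integrate this against $ds/(\pi\sqrt s)$ and apply the residue theorem to $G/B$. We obtain
$$\sum_{B(v)=0}\frac{\sqrt v\,G(v)-1}{\sqrt v\,B'(v)}=\frac1{2\pi i}\oint_{|w|=\rho^2}\frac{G(w)}{B(w)}\,dw+\frac1\pi\int_0^\infty\Big(\frac1{B(-s)}-B(0)\Big)\frac{ds}{\sqrt s}.\tag8$$

Consider the right side. The last integrand is nonnegative, because $\frac{v+s}{1+vs}\le\frac1v$. Also, $B(-s)\le CB(0)$ for $s\le1/\ell$. By (5), the last integral is $\gtrsim Ne^{\Lambda h(0)}$. On the contour, each factor of $B$ has modulus at least $1-C\ell^{-1/2}$, so the contour integral has modulus $\lesssim Ne^{C\sqrt\ell}$. Since $\Lambda\ge\ell^{2/3}$, the right side of (8) is $\gtrsim Ne^{\Lambda h(0)}$.

Now suppose that $m(v)\ge-1$ at every probe. We bound the terms on the left side from above.

- Let $v\in\mathcal A$. Then (7) and part (a) give $|m(v)-1|\lesssim Ne^{-\lambda}$, while (4) gives $|B'(v)|\gtrsim e^{-\lambda}$. The term is $\lesssim N$.
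- Let $v$ be a probe. It has an odd position among the zeros of $B$, and $B(0)>0$, so $B'(v)<0$. The numerator is at least $-3$. By (4) and (5), $|B'(v)|\ge e^{-\lambda(\omega_0-2\zeta)}n^{-o(1)}\ge1/N$. The term is at most $CN$.

There are $O(\ell)$ terms, so the left side is $\lesssim N$. This contradicts the bound on the right side.

Hence $m(v)<-1$ at some probe. On one of its two levels, $yf_k$ has mean below $-1$. That level has mass $q_2/(2\Lambda)$, and Lemma C.2 gives error at least $q_2n^{-o(1)}$.

**Step 7: The measure.** As $k\to\infty$, we have $\hat L(u_k)\to0$ and $\|u_k\|^2\to\mathcal M(S)$, while $L(u_k)\ge n^{-\theta-7\zeta}$. Lemma A.2 gives $\mathcal M(S)\ge n^{1-\theta-8\zeta}$. ∎

### C.4 Proof of Theorem 5.4

Take the disk $|z-\gamma|<0.85$, and remove the real points with $z\le-\gamma$ or $z\ge3\gamma$. Seen from $\gamma$, the circle has harmonic measure $\omega_c=\theta(2\gamma/0.85)\le3\gamma$. Each slit has harmonic measure $(1-\omega_c)/2$.

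Let $q=n^{-6\gamma}\ell^{-7}$. We use levels $(z,0)$ labeled by the sign of $z$. Put mass $q$ at $z=\gamma$, mass $q$ on the right slit, and the rest on the left slit. On each slit, use normalized harmonic measure. All levels have $|z|\le0.95$, so all constants are absolute. With probability at least $1-3/n$, both (2) and $\hat q\le4q$ hold.

If $t\le1/(2000q)$, then Lemma C.3 gives error at least $cq$.

Otherwise $Tq\ge c$, and (2) with $u=-u_*$ gives $J_T(u_k)\le C\ell^3Tq$. Apply Lemma C.1 to $f_k+1$. The mean square of $g$ is at most $C\ell^3q$ on the left slit, $C\ell^3$ on the right slit, and $C\ell^3nq$ on the circle. By (3),
$$|g(\gamma)|^2\le C\ell^3q^{(1-\omega_c)/2}(nq)^{\omega_c}\le C\ell^3q^{1/2}n^{3\gamma}=C\ell^{-1/2}.$$
On the level $(\gamma,0)$, the function $f_k$ thus has mean at most $-\frac12$. Its mean square there is at most $C\ell^3$. By Cauchy–Schwarz, $f_k\le-\frac14$ on a fraction $c\ell^{-3}$ of the level. The error is therefore at least $cq\ell^{-3}\ge n^{-6\gamma}\ell^{-11}$. ∎

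## D Proofs for Section 6

**Proof of Theorem 6.1.** The normalized minimum-norm interpolant has margin $\sqrt{2/\mathcal M(S)}$. This gives the lower bound.

For the upper bound, let the unit vector $u$ attain the kernel margin, and put $g_i=\sqrt2f_u(x_i)\in[-1,1]$. The $p$-th coefficient of $(2K)^j$ is the probability that $j$ independent variables with law $(2c_p)_p$ sum to $p$. One of them must be at least $p/j$. By (1), the coefficient is therefore at most $Cj^{5/2}c_p$. It follows that
$$\Big(\sum_ib_ig_i^j\Big)^2\le\sum_{i,i'}b_ib_{i'}\big(2K(x_i^\top x_{i'})\big)^j\le Cj^{5/2}\,\mathbf b^\top\mathbf H^\infty\mathbf b,$$
that is, $\|(g_i^j)_i\|_S\le Cj^{5/4}$.

Let $r=1-1/\ell$. Apply Lemma 4.2 with margin $r\gamma$ and $T=n$. Since $\theta(r\gamma)\ge\theta(\gamma)-C/\ell$, we have $\delta\le Cn^{-\theta(\gamma)/2}\ell$. Write $y_i=\phi(rg_i)+\psi(rg_i)$. By Cauchy–Schwarz, the first part has norm at most
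$$C\sum_j|\phi_j|r^jj^{5/4}\le C\delta\sqrt n\,\ell^{3/4}.$$
For the second part, note that $|g_i-g_{i'}|\le\sqrt2\|\Psi(x_i)-\Psi(x_{i'})\|\le C\|x_i-x_{i'}\|^{1/2}$. Lemma 5.5 with $\alpha=\frac12$ bounds its norm by $C\delta\sqrt n\log^{3/2}(n/\lambda_0)$. Adding the two bounds and squaring completes the proof. ∎
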